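\documentclass[a4paper]{article}
\usepackage{a4wide}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Theorem}{Theorem}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\Fall}{\mathcal{F}_{\mathrm{all}}}
\newcommand{\Fcau}{\mathcal{F}_{\mathrm{cau}}}
\newcommand{\Flin}{\mathcal{F}_{\mathrm{lin}}}
\newcommand{\Fssa}{\mathcal{F}_{\mathrm{SSA}}}

\title{Beyond the Linear Accuracy-Smoothness Frontier: The Order of the Nonlinear Gain over I-SSA for Gaussian Integrated Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Wildi's I-SSA predictor minimizes the mean squared error (MSE) on the levels of an integrated process for a given holding time $h$, the mean duration between turning points (I(1)) or inflection points (I(2)). It is optimal among causal time-invariant linear filters. We determine how much is gained by leaving this class, for every zero-mean Gaussian process whose $d$-th difference, $d\geq1$, is stationary with an almost everywhere positive spectral density. Up to a factor $1+\varepsilon$ in $h$, and a factor in MSE that depends only on $d$ and $\varepsilon$, the linear and the unrestricted frontier are explicit sums over temporal aggregates of the process. The sums differ in one exponent: the excess sign-change probability of each aggregate is squared in the first and cubed in the second. The lower bound covers all nonlinear, time-varying and two-sided smoothers, and a causal predictor with a finite window matches it. With the same allowance in $h$, the MSE of I-SSA exceeds that of any competitor by a factor of order at most $\min(h,\kappa^{1/3})$, where $\kappa$ bounds the ratio of the largest to the smallest value of the spectral density. This order is attained for all $h\geq4$ and $\kappa\geq1$. For the Gaussian random walk and $h\geq 4$, I-SSA is optimal up to a constant, whereas its loss is unbounded over Gaussian ARIMA$(1,d,0)$ models. The constants are not optimized.
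\end{abstract}

\section{Introduction}

A trend estimate should stay close to the data and change direction rarely. The Smooth Sign Accuracy framework (Wildi, 2024, 2026a,b) expresses the second requirement through the holding time (HT), the mean duration between sign changes. Its extension I-SSA (Wildi, 2026c) treats processes integrated of order $d$. It minimizes the MSE on levels subject to an HT constraint on the $d$-th difference of the predictor, and so controls turning points when $d=1$ and inflection points when $d=2$. The resulting Accuracy-Smoothness (AS) frontier is efficient among causal time-invariant linear filters of a given length. A count of sign changes is not a quadratic functional, however, so Gaussianity of the data does not make linear filters optimal. We ask how far below this frontier an arbitrary procedure can go.

Several neighbouring problems have been studied. Quadratic roughness penalties (Whittaker, 1923; Hodrick and Prescott, 1997) lead to linear smoothers, and Kabluchko and Lifshits (2017) obtain a spectral formula for the optimal cost under a penalty of this type. Demetriou and Powell (1991) compute the least squares fit to a finite sample with a given number of monotone pieces. Creutzig, M\"uller-Gronbach and Ritter (2007) find the order of free-knot spline approximation for integrated Wiener processes. Autran (2026) tracks fractional Brownian motion under a total variation cost and shows that foresight does not change the exponent of the optimal cost. The last two works are the closest to ours in that their lower bounds cover nonlinear and acausal procedures. They do not constrain sign changes, and we know of no earlier bounds for the HT constraint that are of the right order uniformly over spectral densities.

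We assume throughout that the process is Gaussian with mean zero and that its $d$-th difference has an almost everywhere positive spectral density $f$. Our description uses temporal aggregation. Average the series over consecutive blocks of $2^j$ observations and take $d$-th differences of these averages. Let $s_j$ be their standard deviation and $p_j$ the probability that two consecutive ones have opposite signs. Theorem \ref{thm:main} shows that the smallest MSE at holding time $h$ is of the order
\[
\sum_{j\geq0}s_j^2\big(p_j-2^j/h\big)_+^{2}\quad\text{for linear predictors},\qquad
\sum_{j\geq0}s_j^2\big(p_j-2^j/h\big)_+^{3}\quad\text{for all predictors}.
\]
The lower bounds hold at $h$ and the upper bounds at $(1+\varepsilon)h$, with constants that depend only on $d$ and $\varepsilon$. Both lower bounds admit two-sided smoothers, and both upper bounds are achieved causally: the first by I-SSA, the second by a nonlinear \emph{pyramid predictor}.

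Comparing the sums answers our question. Let $\kappa$ be the ratio of the supremum to the infimum of $f$. Theorem \ref{thm:gain} shows that no predictor with HT $(1+\varepsilon)h$ improves on I-SSA with HT $h$ by more than a factor of order $\min(h,\kappa^{1/3})$, and that this order is attained for $h\geq4$. Large gains occur in standard models. If the differences follow an AR(1) process with coefficient $1-1/\tau$, and $h$ is at least twice the HT of the data, then the gain at equal HT is of order $\max(1,\tau/h)$.

The tools are classical: variation diminishing averages (Schoenberg, 1930; Lane and Riesenfeld, 1983), the Haar energy identity (Percival and Walden, 2000), spline quasi-interpolation (de Boor and Fix, 1973) and the pyramid decomposition (Burt and Adelson, 1983). Autran (2026) also derives a lower bound by summing over Haar coefficients. Our rule for discarding details is in the spirit of the slope limiters of van Leer (1974).

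Section \ref{sec:issa} recalls I-SSA. Section \ref{sec:frontier} introduces the unrestricted frontier and the pyramid predictor and states the results. Section \ref{sec:appl} applies them to autoregressive and long memory models, and Section \ref{sec:concl} concludes. Appendix \ref{app:disc} discusses the results and their limits, and Appendix \ref{app:proofs} contains the proofs.

\section{I-SSA}\label{sec:issa}

Let $B$ be the backshift operator, $\Delta=1-B$, and fix $d\geq1$. We write $\|\cdot\|$ for the $L^2$-norm of a random variable and $z=e^{-i\omega}$. The series to be tracked is $X=(X_t)_{t\in\mathbb Z}$, and our standing assumption is:
\begin{enumerate}
\item[(G)] $X$ is Gaussian with mean zero, and $\Delta^dX$ is stationary with a spectral density $f$ that is positive almost everywhere.
\end{enumerate}
We normalize $f$ by $\|\Delta^dX_t\|^2=\frac1{2\pi}\int_{-\pi}^{\pi}f\,d\omega$. For the I-SSA trend, $X$ is the data. For another target, such as the output of a two-sided filter, $X_t$ is the conditional expectation of the target given the data up to time $t$. The MSE of any causal predictor $y_t$, linear or not, then exceeds that of $X_t$ by $E(X_t-y_t)^2$. This excess is the I-SSA objective, and all our statements refer to it.

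A \emph{predictor} is any real process $y=(y_t)_{t\in\mathbb Z}$ defined jointly with $X$. Let $Z_T(y)$ be the number of sign changes in $\Delta^dy_1,\dots,\Delta^dy_T$ after zeros have been deleted. We set
\[
\MSE(y)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^TE(X_t-y_t)^2,\qquad
\frac1{ht(y)}=\limsup_{T\to\infty}\frac{E\,Z_T(y)}T .
\]
Two non-degenerate, zero-mean, jointly Gaussian variables with correlation $\rho$ have opposite signs with probability $\arccos(\rho)/\pi$. Hence, if $\Delta^dy$ is stationary Gaussian with mean zero and first-order autocorrelation $\rho$,
\begin{equation}\label{eq:rice}
ht(y)=\frac{\pi}{\arccos\rho},\qquad\text{equivalently}\qquad
\frac{\|\Delta^{d+1}y_t\|}{\|\Delta^dy_t\|}=2\sin\frac{\pi}{2\,ht(y)}
\end{equation}
(Rice, 1944; Kedem, 1986).

I-SSA considers the filters $y=b(B)X$, where $b$ is a real polynomial such that $(1-z)^d$ divides $1-b(z)$. This is the cointegration constraint, and we call such filters \emph{cointegrated}. The I-SSA frontier is
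\[
\Fssa(h)=\inf\{\MSE(y):\ y=b(B)X\text{ cointegrated},\ ht(y)\geq h\}.
\]
We use the exact MSE and HT rather than their truncated moving average approximations, and we leave the filter length free. The constraint is an inequality because we study only the smoothing branch of the frontier.

\section{The Unrestricted Frontier}\label{sec:frontier}

\subsection{Concept}

We compare $\Fssa(h)$ with the infimum of $\MSE(y)$, subject to $ht(y)\geq h$, over three larger classes:
\begin{itemize}
\item $\Flin(h)$: \emph{linear} predictors, meaning that $(X,y)$ is jointly Gaussian with mean zero. This includes two-sided, time-varying and infinite-length filters.\footnote{If $X$ is a finite causal filter of zero-mean Gaussian data, I-SSA may optimize over filters of the data instead of filters of $X$. Its value then lies between $\Flin$ and $\Fssa$, so our bounds apply to it as well.}
\item $\Fcau(h)$: \emph{causal} predictors, for which $y_t$ is a measurable function of $X_t,X_{t-1},\dots$
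\item $\Fall(h)$: all predictors.
\end{itemize}
Both $\Flin$ and $\Fcau$ lie between $\Fall$ and $\Fssa$.

For $j\geq0$ put $\ell_j=2^j$, $W_j=B^{\ell_j}$, and $U_j=U_j(B)=\ell_j^{-1}(1+B+\dots+B^{\ell_j-1})$. The $d$-th difference of block averages of length $\ell_j$ is the stationary process
\[
D_{j,t}=(1-W_j)^dU_jX_t=\ell_j^d\,U_j^{d+1}\Delta^dX_t .
\]
Define
\[
s_j=\|D_{j,t}\|,\qquad p_j=P(D_{j,t}D_{j,t-\ell_j}<0),\qquad h_j=\ell_j/p_j .
\]
Under (G) we have $s_j>0$ and $0<p_j<1$. The number $h_j$ is the HT of the aggregated series, measured in the original time units, and $h_0=ht(X)$. The frontiers will be expressed through
\[
\Phi_k(h)=\sum_{j\geq0}s_j^2\Big(p_j-\frac{\ell_j}{h}\Big)_+^k=\sum_{j:\,h_j<h}s_j^2\,p_j^k\Big(1-\frac{h_j}h\Big)^k,\qquad k=2,3 .
\]
Only aggregates that change sign too often contribute. There are finitely many, since $h_j>2^j$.

\subsection{Solution}\label{sec:solution}

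The pyramid predictor starts from a coarse spline that has the required HT. It then restores the details of $X$, from coarse to fine, unless they endanger the sign of the $d$-th difference. Each coarse component is computed from sufficiently old data to be known in advance, which makes this test causal.

Put $N=d+2$ and fix $0<\eta\leq1/2$. Let $P_0=1$ and, for $j\geq1$,
\begin{equation}\label{eq:P}
P_j(w)=w^N\Big(1+\sum_{n=1}^{d+1}\alpha_{j,n}(1-w^M)^n\Big),\qquad\text{where}\qquad
U_j(z)^NP_j(z^{\ell_j})=1+O\big((1-z)^N\big).
\end{equation}
The condition on the right, as $z\to1$, determines the $\alpha_{j,n}$. The integer $M=M(d,\eta)$ is fixed in Proposition \ref{prop:pyr} below. We also set
\[
R_j(w)=\frac{P_j(w)-2^{-N}(1+w)^NP_{j+1}(w^2)}{(1-w)^N}.
\]
With $\delta$ the unit impulse at time zero, let $\varphi_j=\ell_jU_j^{d+1}\delta$, a discrete B-spline, and $\psi_j=(1-W_j)\varphi_j$. Both vanish outside $[0,N\ell_j)$. The spline approximation and the detail coefficients at level $j$ are
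\begin{align}
X^{(j)}_t&=\sum_{k\in\mathbb Z}\big(P_j(W_j)U_jX\big)_{k\ell_j}\,\varphi_j(t-k\ell_j),\nonumber\\
c_{j,k}&=\Big(R_j(W_j)-(-1)^k2^{-N}P_{j+1}(W_j^2)\Big)(1-W_j)D_{j,t}\,\Big|_{t=k\ell_j}.\label{eq:c}
\end{align}
Note that $X^{(0)}=X$.

Given a depth $J\geq0$, put $y^{(J)}=X^{(J)}$ and, for $j=J-1,\dots,0$,
\[
y^{(j)}_t=y^{(j+1)}_t+\sum_{k\in\mathbb Z}\hat c_{j,k}\,\psi_j(t-k\ell_j).
\]
Here $\hat c_{j,k}=c_{j,k}$ if
\begin{equation}\label{eq:test}
2^{d+1}\ell_j^{-d}\,|c_{j,k}|<\min_{k\ell_j\leq t<(k+N)\ell_j}\big|\Delta^dy^{(j+1)}_t\big|,
\end{equation}
and $\hat c_{j,k}=0$ otherwise. The \emph{pyramid predictor} of depth $J$ is $y=y^{(0)}$. It depends on $d$, $\eta$ and $J$, but not on $f$.

\subsection{Main Theoretical Results}

The first proposition says that aggregation cannot create sign changes. An HT constraint on a predictor therefore constrains all its aggregates at once.

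\begin{Proposition}\label{prop:agg}
Let $y$ be any real sequence and $Y_{j,t}=(1-W_j)^dU_jy_t$. The number of times $t$ with $N\ell_j<t\leq T$ and $Y_{j,t}Y_{j,t-\ell_j}<0$ is at most $\ell_jZ_T(y)$. Moreover, under (G), $h_0\leq h_1\leq h_2\leq\cdots$.
\end{Proposition}

The second collects the properties of the pyramid that hold for every input sequence.

\begin{Proposition}\label{prop:pyr}
The integer $M=M(d,\eta)$ can be chosen so that the following hold.
\begin{enumerate}
\item \textbf{Filters}: $1-\eta\leq|P_j(w)|\leq1+\eta$ for $|w|=1$ and all $j$. Each $R_j$ is a polynomial, and the degrees and coefficients of $P_j$ and $R_j$ are bounded in terms of $d$ and $\eta$.
\item \textbf{Decomposition}: $X^{(j)}_t-X^{(j+1)}_t=\sum_kc_{j,k}\psi_j(t-k\ell_j)$.
\item \textbf{Sign Preservation}: $\Delta^dy_t$ has the same strict sign as $\Delta^dX^{(J)}_t$ whenever the latter is non-zero.
\item \textbf{Causality}: $y_t$ is a function of the $X_s$ with $t-C(d,\eta)2^J\leq s\leq t$.
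\end{enumerate}
\end{Proposition}

We can now locate all four frontiers.

\begin{Theorem}[Linear and Unrestricted AS Frontiers]\label{thm:main}
Assume (G), and let $h\geq1$ and $0<\varepsilon\leq1$. There is a constant $C$, depending only on $d$ and $\varepsilon$, such that the following hold.
\begin{enumerate}
\item \textbf{Universal Lower Bound}: Every predictor with $ht(y)\geq h$ has $\MSE(y)\geq\frac{\pi}{12}4^{-d}\,\Phi_3(h)$.
\item \textbf{Linear Lower Bound}: Every linear predictor with $ht(y)\geq h$ has $\MSE(y)\geq4^{-d-1}\Phi_2(h)$.
\item \textbf{Pyramid Predictor}: For $\eta=\varepsilon/50$ and every depth $J\geq0$,
\[
ht(y)\geq\frac{h_J}{1+\varepsilon/2},\qquad\MSE(y)\leq C\sum_{j<J}s_j^2p_j^3 .
\]
\item \textbf{I-SSA}: For every $J\geq0$ there is a cointegrated filter $y=b(B)X$ with
\[
ht(y)\geq\frac{h_J}{1+\varepsilon/2},\qquad\MSE(y)\leq C\sum_{j<J}s_j^2p_j^2 .
\]
\item \textbf{Frontiers}:
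\begin{align*}
\tfrac{\pi}{12}4^{-d}\,\Phi_3(h)&\leq\Fall(h)\leq\Fcau(h)\leq C\,\Phi_3\big((1+\varepsilon)h\big),\\
4^{-d-1}\,\Phi_2(h)&\leq\Flin(h)\leq\Fssa(h)\leq C\,\Phi_2\big((1+\varepsilon)h\big).
\end{align*}
\end{enumerate}
\end{Theorem}

The last assertion immediately limits the value of future observations for tracking $X$.

\begin{Corollary}\label{cor:look}
Under (G), for $h\geq1$ and $0<\varepsilon\leq1$, and with $C$ depending only on $d$ and $\varepsilon$,
\[
\Fcau(h)\leq C\,\Fall\big((1+\varepsilon)h\big)\qquad\text{and}\qquad\Fssa(h)\leq C\,\Flin\big((1+\varepsilon)h\big).
\]
\end{Corollary}

No such constant limits the value of nonlinearity. Define the dynamic range of the spectrum by $\kappa(f)=\operatorname{ess\,sup}f/\operatorname{ess\,inf}f\in[1,\infty]$.

\begin{Theorem}[Order of the Nonlinear Gain]\label{thm:gain}\leavevmode
\begin{enumerate}
\item \textbf{Upper Bound}: Under (G), for $h\geq1$ and $0<\varepsilon\leq1$,
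\[
\Fssa(h)\leq C(d,\varepsilon)\,\min\big(h,\kappa(f)^{1/3}\big)\,\Fall\big((1+\varepsilon)h\big).
\]
\item \textbf{Sharpness}: For every $K\geq1$ there is $c(d,K)>0$ with the following property. For all $h\geq4$ and $1\leq\kappa<\infty$ there is a smooth, strictly positive spectral density $f$ with $\kappa(f)\leq\kappa$ for which
\[
\Fssa(h)\geq\Flin(h)\geq c(d,K)\,\min\big(h,\kappa^{1/3}\big)\,\Fcau(Kh)>0 .
\]
\end{enumerate}
\end{Theorem}

In the second assertion the nonlinear predictor is causal and is held to an HT that is $K$ times longer, while its linear competitors may be two-sided. A smooth positive $f$ has an invertible Wold representation whose weights decay faster than any power. These examples therefore satisfy the decay and invertibility assumption (A1) of Wildi (2026c).

\section{Applications: Persistent Growth and Long Memory}\label{sec:appl}

In the following models the sums $\Phi_k$ grow regularly, so the factor $1+\varepsilon$ can be absorbed and the frontiers can be compared at the same HT. In this section $\asymp$ denotes equality up to positive factors that depend only on $d$.

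\begin{Corollary}\label{cor:ex}
Assume (G) and $h\geq2h_0$.
\begin{enumerate}
\item \textbf{ARIMA$(1,d,0)$}: Let $f=|1-\phi z|^{-2}$, $0\leq\phi<1$, and $\tau=1/(1-\phi)$. Then $h_0\asymp\sqrt\tau$,
\[
\Fssa(h)\asymp\Flin(h)\asymp\begin{cases}(h^2/\tau)^{2d+1},&h\leq\tau,\\ \tau^2h^{2d-1},&h\geq\tau,\end{cases}
\]
and $\Fcau(h)\asymp\Fall(h)\asymp\min(1,h/\tau)\,\Fssa(h)$.
\item \textbf{Long Memory}: Let $f=|1-z|^{-2\alpha}$, $0\leq\alpha<1/2$, and $\nu=\sqrt{1-2\alpha}$. Then $h_0\asymp1/\nu$,
\[
\Fssa(h)\asymp\Flin(h)\asymp(\nu h)^{2d+2\alpha-1},
\]
and $\Fcau(h)\asymp\Fall(h)\asymp\nu\,\Fssa(h)$.
\end{enumerate}
\end{Corollary}

\textbf{1) Random walk}: The default model of the I-SSA trend has $\phi=0$ and $h_0=2$. For $h\geq4$ all four frontiers are of order $h^{2d-1}$. No smoother, however nonlinear and however far it looks ahead, improves on I-SSA by more than a constant factor. The same holds, for $h\geq2h_0$, at the value $\phi=0.3$ that Wildi (2026c) uses for US industrial production.

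\medskip
\textbf{2) Persistent growth}: Let $\phi$ be close to one and $2h_0\leq h\leq\tau$. For turning points ($d=1$) the MSE of I-SSA is of order $h^6/\tau^3$, and that of the pyramid predictor is of order $h^7/\tau^4$. For inflection points ($d=2$) the orders are $h^{10}/\tau^5$ and $h^{11}/\tau^6$. At $h=2h_0$ the task is merely to halve the sign-change rate of the data. The gain is then of order $\sqrt\tau\asymp h$, the order of the bound in Theorem \ref{thm:gain}.

\medskip
\textbf{3) Long memory}: In the autoregressive model the gain falls to a constant once $h$ exceeds the memory $\tau$. With fractional differences it remains of order $(1-2\alpha)^{-1/2}$ at every $h\geq2h_0$.

\section{Conclusion}\label{sec:concl}

For Gaussian integrated processes satisfying (G), the variances and sign-change probabilities of temporal aggregates determine both the linear and the unrestricted AS frontier, up to a factor $1+\varepsilon$ in HT and a factor $C(d,\varepsilon)$ in MSE. In this sense I-SSA cannot be improved by two-sided or time-varying linear filters. Nonlinear predictors can improve it by a factor whose worst-case order is $\min(h,\kappa^{1/3})$. The gain is large when the aggregates that must be smoothed already change sign rarely on their own time scale. The best constants, and the corresponding results for non-Gaussian or drifting series, are not determined here.

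\appendix

\section{Discussion and Interpretation of the Results}\label{app:disc}

\textbf{The two exponents}: Informally, the aggregate $D_{j}$ is of size $s_jp_j$ at a typical sign change. Removing that sign change requires a correction of this size, at a cost of order $s_j^2p_j^2$. A nonlinear rule pays only when a sign change occurs, which happens with probability $p_j$. The correction made by a linear rule is Gaussian, so it cannot be confined to a rare event and is paid for all the time. The proofs make this precise and show that the costs at different levels add up.

\medskip
\noindent\textbf{The source of the gain}: The pyramid predictor is periodic in time, with period $2^J$. This does not explain the gain, since the linear lower bound covers time-varying filters. Nor does the predictor exploit the deletion of zeros in $Z_T$, since its $d$-th difference is almost surely non-zero. The model enters only when $J$ is chosen to meet a prescribed HT, and then only through the numbers $h_j$.

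\medskip
\noindent\textbf{Limits}: Our results concern orders of magnitude. The constants in the upper bounds are large and grow as $\varepsilon\to0$. We do not claim the upper bounds for $\varepsilon=0$, nor that the pyramid predictor, as specified, beats I-SSA on a given data set. If $\Delta^dX$ has a known non-zero mean, the results apply after removal of the polynomial trend, and they then concern crossings of that mean.

\section{Proofs}\label{app:proofs}

\subsection*{Notation and auxiliary facts}

Put
\[
a_j=\|(1-W_j)D_{j,t}\|,\qquad\sigma_j=\ell_j^{-d}s_j,\qquad g_j=\ell_j^{-d}a_j,\qquad r_j=|1-z^{\ell_j}| .
\]
Frequency integrals run over $[-\pi,\pi]$, and $|U_j|$ means $|U_j(z)|$. We use repeatedly that $\ell_j\Delta U_j=1-W_j$ and $U_{j+1}=\frac12(1+W_j)U_j$.

\smallskip\noindent\textbf{(F1)} The correlation of $D_{j,t}$ and $D_{j,t-\ell_j}$ is $\cos(\pi p_j)$. Hence
\[
a_j/s_j=g_j/\sigma_j=2\sin(\pi p_j/2)\in[2p_j,\pi p_j].
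\]

\noindent\textbf{(F2)} We have $D_{j+1,t}=\frac12(1+W_j)^{d+1}D_{j,t}$. Hence $\sigma_{j+1}\leq\sigma_j$ and $a_{j+1}\leq2^{d+1}a_j$.

\smallskip\noindent\textbf{(F3)} Since $|1-w|^2+|1+w|^2=4$ for $|w|=1$, we have $r_j^2|U_j|^2=4(|U_j|^2-|U_{j+1}|^2)$. Telescoping and $r_j\leq2$ give
\[
\sum_{j\geq0}r_j^2|U_j|^2\leq4,\qquad\sum_{j\geq0}r_j^{2d}|U_j|^2\leq4^d .
\]

\noindent\textbf{(F4)} In spectral form,
\[
\sigma_j^2=\frac1{2\pi}\int|U_j|^{2d+2}f\,d\omega,\qquad g_j^2=\frac1{2\pi}\int r_j^2|U_j|^{2d+2}f\,d\omega .
\]
Here $|U_j|\leq1$ and $\frac1{2\pi}\int|U_j|^2d\omega=1/\ell_j$. For $\ell_j|\omega|\leq\pi$ we have $|U_j|\geq2/\pi$ and $\frac2\pi\ell_j|\omega|\leq r_j\leq\ell_j|\omega|$. In particular, if $f\equiv1$, then $\sigma_j^2$ and $g_j^2$ are both of order $1/\ell_j$. The lower bounds come from the band $\pi/2\leq\ell_j|\omega|\leq\pi$.

\smallskip\noindent\textbf{(F5) A Gaussian inequality.} \emph{Let $\mathbf V$ be a finite-dimensional zero-mean Gaussian vector, let $S$ and $c$ be linear functionals of $\mathbf V$, and let $\mathcal N$ be a seminorm. If $\sigma=\|S\|>0$ and $G=\|\mathcal N(\mathbf V)\|$, then}
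\[
E\big[c^2\,;\,|S|\leq\mathcal N(\mathbf V)\big]\leq3\,\|c\|^2\,G/\sigma .
\]

\begin{proof}
We may assume $G\leq\sigma/2$. Write $\mathbf V=\xi\mathbf v+\mathbf V'$, where $\xi=S/\sigma$, the vector $\mathbf v$ is deterministic, and $\mathbf V'$ is independent of $\xi$. Jensen's inequality, conditionally on $\xi$ and on $\mathbf V'$, gives $\mathcal N(\mathbf v)\leq G$ and $\|\mathcal N(\mathbf V')\|\leq G$. On the event in question $\sigma|\xi|\leq\sigma|\xi|/2+\mathcal N(\mathbf V')$, so that $|\xi|\leq u:=2\mathcal N(\mathbf V')/\sigma$.

Write $c=\gamma\xi+c'$, with $c'$ linear in $\mathbf V'$. By symmetry, and since truncating $|\xi|$ from above lowers its conditional second moment,
\[
E\big[c^2\,;\,|\xi|\leq u\,\big|\,\mathbf V'\big]\leq(\gamma^2+c'^2)\,P(|\xi|\leq u\,|\,\mathbf V')\leq(\gamma^2+c'^2)\,u\sqrt{2/\pi}.
\]
Now $\|\gamma^2+c'^2\|\leq\sqrt3\,\|c\|^2$ and $\|u\|\leq2G/\sigma$. The Cauchy--Schwarz inequality gives the claim with the constant $2\sqrt{6/\pi}<3$.
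\end{proof}

\subsection*{Proposition \ref{prop:agg}}

\begin{proof}
Passing to a subsequence does not increase the number of sign changes of a finite sequence. Neither does replacing the sequence by the averages of adjacent entries: inserting these averages creates no sign change, and the original entries can then be deleted.

We have $Y_{0,t}=\Delta^dy_t$ and $Y_{j+1,t}=\frac12(1+W_j)^{d+1}Y_{j,t}$. Thus, up to a positive factor, $Y_{j+1}$ along a residue class modulo $\ell_{j+1}$ arises from $Y_j$ along a residue class modulo $\ell_j$ by these two operations. Consider those $Y_{j,t}$ in one residue class modulo $\ell_j$ that involve only $\Delta^dy_1,\dots,\Delta^dy_T$. By induction they have at most $Z_T(y)$ sign changes. Both $Y_{j,t}$ and $Y_{j,t-\ell_j}$ are of this kind when $N\ell_j<t\leq T$. Summing over the $\ell_j$ classes proves the first claim.

For the second, apply one step of the argument to $(D_{j,k\ell_j})_{1\leq k\leq n}$ and take expectations. This gives $(n/2-O(1))\,p_{j+1}\leq np_j$. Letting $n\to\infty$ yields $p_{j+1}\leq2p_j$, that is, $h_{j+1}\geq h_j$.
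\end{proof}

\subsection*{Proposition \ref{prop:pyr}}

\begin{proof}
\textbf{Part 1: Filters.} Let $j\geq1$ and substitute $z=e^{-u/\ell_j}$, $w=e^{-u}$ and $\zeta=1-w^M$. The condition in \eqref{eq:P} becomes
\[
1+\sum_{n=1}^{d+1}\alpha_{j,n}\zeta^n=e^{Nu}\Big(\ell_j^{-1}\sum_{i=0}^{\ell_j-1}e^{-iu/\ell_j}\Big)^{-N}+O(u^N),
\]
where $i$ is a summation index. The average in parentheses equals one at $u=0$, and its derivatives there are bounded by one. The Taylor coefficients of the right-hand side up to order $d+1$ are therefore bounded in terms of $d$, uniformly in $j$, and the constant term is one. Substituting $u=-M^{-1}\log(1-\zeta)$ determines the $\alpha_{j,n}$ and gives $|\alpha_{j,n}|\leq C(d)/M$. Since $|\zeta|\leq2$ for $|w|=1$, a large $M=M(d,\eta)$ yields the bounds on $|P_j|$.

Evaluate the numerator of $R_j$ at $w=z^{\ell_j}$ and multiply by $U_j(z)^N$. The result is
\[
U_j(z)^NP_j(z^{\ell_j})-U_{j+1}(z)^NP_{j+1}(z^{\ell_{j+1}})=O\big((1-z)^N\big),
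\]
also for $j=0$. Since $U_j(1)=1$, the numerator vanishes to order at least $N$ at $w=1$. So $R_j$ is a polynomial, and it inherits bounded degree and coefficients from $P_j$ and $P_{j+1}$.

\medskip
\textbf{Part 2: Decomposition.} Let $\bar X_k=(U_jX)_{k\ell_j}$. Let $w$ act as the backshift in $k$, and let $\Theta$ be multiplication by $(-1)^k$, so that $w\Theta=-\Theta w$. We expand both splines in the functions $\varphi_j(\cdot-k\ell_j)$. The coefficient sequence of $X^{(j)}$ is $P_j(w)\bar X$.

We have $\varphi_{j+1}=2^{-d}(1+W_j)^{d+1}\varphi_j$, and $(1+\Theta)/2$ retains the even indices. The coefficient sequence of $X^{(j+1)}$ is therefore
\[
2^{-d}(1+w)^{d+1}\,\frac{1+\Theta}2\,\frac{1+w}2\,P_{j+1}(w^2)\bar X
=2^{-N}\Big((1+w)^N+(1-w)\Theta(1-w)^{d+1}\Big)P_{j+1}(w^2)\bar X .
\]
Here we used $(1+w)^{d+1}\Theta=\Theta(1-w)^{d+1}$ and $\Theta(1+w)=(1-w)\Theta$. The difference of the two sequences is
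\[
(1-w)\Big(R_j(w)-2^{-N}\Theta P_{j+1}(w^2)\Big)(1-w)^{d+1}\bar X,
\]
whose $k$-th entry is $c_{j,k}-c_{j,k-1}$. Summation by parts proves the claim.

\medskip
\textbf{Part 3: Sign Preservation.} We have $\Delta^d\varphi_j=\ell_j^{-d}(1-W_j)^d\,\mathbf 1_{[0,\ell_j)}$. It follows that
\begin{equation}\label{eq:block}
\Delta^dX^{(j)}_t=\ell_j^{-d}\big(P_j(W_j)D_{j}\big)_{k\ell_j}\qquad\text{for }k\ell_j\leq t<(k+1)\ell_j .
\end{equation}
Likewise, $\Delta^d\psi_j$ is constant on these blocks, vanishes outside $[0,N\ell_j)$, and satisfies
\begin{equation}\label{eq:mass}
\sum_k|\Delta^d\psi_j(t-k\ell_j)|=2^{d+1}\ell_j^{-d}.
\end{equation}
If $\Delta^dy_t^{(j+1)}\neq0$, then \eqref{eq:test} and \eqref{eq:mass} give $|\Delta^dy^{(j)}_t-\Delta^dy^{(j+1)}_t|<|\Delta^dy^{(j+1)}_t|$. The sign is thus preserved at each level.

\medskip
\textbf{Part 4: Causality.} Call a quantity \emph{known at time $t$} if it is a function of $X_t,X_{t-1},\dots$. Put $n_0=0$ and $n_j=N\ell_j$ for $j\geq1$. For $j\geq1$ the polynomials $P_j$ and $R_j$ are divisible by $w^N$. Hence, for all $j\geq0$, $X^{(j)}_t$ is known at time $t-n_j$, and $c_{j,k}$ is known at time $k\ell_j-n_j$.

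We show by downward induction that $y^{(j)}_t$ is known at time $t-n_j$. This holds for $j=J$. If it holds for $j+1$, the minimum in \eqref{eq:test} is known at time $(k+N)\ell_j-2N\ell_j\leq k\ell_j-n_j$. So $\hat c_{j,k}$ is known at time $k\ell_j-n_j$. Since $\psi_j$ vanishes at negative times, the claim follows for $j$. The case $j=0$ is causality.

Finally, $y^{(j)}_t$ uses $X$ and $y^{(j+1)}$ only from time $t-C(d,\eta)\ell_j$ onwards, and $y^{(J)}_t$ uses $X$ only from time $t-C(d,\eta)\ell_J$ onwards. Summing over the levels bounds the window.
\end{proof}

\subsection*{Theorem \ref{thm:main}}

\begin{proof}
In this proof $\lesssim$ hides constants that depend only on $d$ and $\varepsilon$.

\medskip
\textbf{Parts 1 and 2: Lower Bounds.}

\emph{Step 1: One pair, arbitrary predictor.} Fix $j$ and $t$. Write $(D,D')=(D_{j,t},D_{j,t-\ell_j})$ and $(Y,Y')=(Y_{j,t},Y_{j,t-\ell_j})$, with $Y_{j,t}$ as in Proposition \ref{prop:agg}. Put $q_{j,t}=P(YY'<0)$. The event $\mathcal A=\{DD'<0\leq YY'\}$ has probability at least $p_j-q_{j,t}$. On $\mathcal A$ we have $DY\leq0$ or $D'Y'\leq0$, and therefore
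\[
(D-Y)^2+(D'-Y')^2\geq\underline D^2,\qquad\underline D:=\min(|D|,|D'|).
\]
Given $D=x>0$, the conditional mean of $D'$ is at least $-x$. By the symmetries of $(D,D')$,
\[
P(DD'<0,\ \underline D\leq u)=4P(0<D\leq u,\ D'<-D)\leq2P(0<D\leq u)\leq\sqrt{2/\pi}\;u/s_j .
\]
Consequently,
\begin{equation}\label{eq:cube}
\|D-Y\|^2+\|D'-Y'\|^2\geq\int_0^\infty2u\Big(p_j-q_{j,t}-\sqrt{2/\pi}\,\frac u{s_j}\Big)_+du=\frac\pi6\,s_j^2\,(p_j-q_{j,t})_+^3 .
\end{equation}

\emph{Step 2: One pair, linear predictor.} If $y$ is linear, then $P(DY\leq0)\leq\|D-Y\|/s_j$. For $Y=0$ both sides equal one. Otherwise the left side is $\vartheta/\pi$, where $\vartheta$ is the angle between $D$ and $Y$ in $L^2$, and the right side is at least $\sin\min(\vartheta,\pi/2)\geq\vartheta/\pi$. The same holds for $(D',Y')$. Hence $p_j-q_{j,t}\leq P(\mathcal A)\leq(\|D-Y\|+\|D'-Y'\|)/s_j$, and
\begin{equation}\label{eq:square}
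\|D-Y\|^2+\|D'-Y'\|^2\geq\tfrac12\,s_j^2\,(p_j-q_{j,t})_+^2 .
\end{equation}

\emph{Step 3: Summation.} Choose $J$ with $\ell_J\geq h$, put $n=N\ell_J$, and let $T>n$. Let $e_t=X_t-y_t$ for $1\leq t\leq T$, and $e_t=0$ otherwise. For $j\leq J$ and $n<t\leq T$, the differences $D-Y$ and $D'-Y'$ are the values of $(1-W_j)^dU_je$ at $t$ and $t-\ell_j$. By Parseval's identity and (F3), the sum over these $(j,t)$ of the left side of \eqref{eq:cube} is at most $2\cdot4^d\sum_tEe_t^2$.

Proposition \ref{prop:agg} gives $\sum_{n<t\leq T}q_{j,t}\leq\ell_jEZ_T(y)$. The function $q\mapsto(p_j-q)_+^3$ is convex and non-increasing, so
\[
\frac{2\cdot4^d}{T-n}\sum_{t=1}^TEe_t^2\geq\frac\pi6\sum_{j\leq J}s_j^2\Big(p_j-\frac{\ell_jEZ_T(y)}{T-n}\Big)_+^3 .
\]
Letting $T\to\infty$ proves Assertion 1. The same argument with \eqref{eq:square} proves Assertion 2.

\medskip
\textbf{Part 3: Pyramid Predictor.}

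\emph{Step 1: Holding time.} The stationary Gaussian process $\tilde D=P_J(W_J)D_J$ is almost surely non-zero. By \eqref{eq:block} and sign preservation, $ht(y)=\ell_J/\tilde p$, where $\tilde p=P(\tilde D_t\tilde D_{t-\ell_J}<0)$. Put $\lambda=(1+\eta)/(1-\eta)\leq1+\varepsilon/2$. The bounds on $|P_J|$ give
\[
\tan\frac{\pi\tilde p}2=\frac{\|(1-W_J)\tilde D_t\|}{\|(1+W_J)\tilde D_t\|}\leq\lambda\,\frac{\|(1-W_J)D_{J,t}\|}{\|(1+W_J)D_{J,t}\|}=\lambda\tan\frac{\pi p_J}2 .
\]
Since $\arctan$ is concave on $[0,\infty)$, we obtain $\tilde p\leq\lambda p_J$, that is, $ht(y)\geq h_J/\lambda$.

\emph{Step 2: Errors at different levels add up.} By Proposition \ref{prop:pyr},
\begin{equation}\label{eq:error}
X_t-y_t=\sum_{j<J}\sum_k(c_{j,k}-\hat c_{j,k})\,\psi_j(t-k\ell_j).
\end{equation}
Consider real numbers $u_{j,k}$, finitely many of them non-zero. Let $v_j$ be the step function with value $u_{j,k}$ on $[k\ell_j,(k+1)\ell_j)$. Then $\sum_ku_{j,k}\psi_j(\cdot-k\ell_j)=(1-W_j)U_j^dv_j$. Since $d\geq1$, (F3) gives $\sum_jr_j^2|U_j|^{2d}\leq4$. The Cauchy--Schwarz inequality at each frequency and Parseval's identity then yield
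\[
\sum_t\Big(\sum_{j,k}u_{j,k}\psi_j(t-k\ell_j)\Big)^2\leq4\sum_{j,k}\ell_ju_{j,k}^2 .
\]
At level $j$, at most $T/\ell_j+N+1$ terms of \eqref{eq:error} are non-zero somewhere on $[1,T]$. Hence
\begin{equation}\label{eq:levels}
\MSE(y)\leq4\sum_{j<J}\sup_k\|c_{j,k}-\hat c_{j,k}\|^2 .
\end{equation}

\emph{Step 3: The error at one level.} By \eqref{eq:c} and Proposition \ref{prop:pyr}, $\|c_{n,i}\|\lesssim a_n$ for all $n$ and $i$. Suppose that \eqref{eq:test} fails at $(j,k)$. The sequence $\Delta^dy^{(j+1)}$ is constant on the blocks of level $j$. So at one of the $N$ times $t=k\ell_j,\dots,(k+N-1)\ell_j$ we have $|\Delta^dy_t^{(j+1)}|\leq2^{d+1}\ell_j^{-d}|c_{j,k}|$.

The difference $X^{(j)}-y^{(j+1)}$ consists of all details at level $j$ and the discarded details at levels $j+1,\dots,J-1$. At this time $t$, therefore,
\[
|\Delta^dX^{(j)}_t|\leq2^{d+1}\ell_j^{-d}|c_{j,k}|+\sum_{n=j}^{J-1}\sum_i|c_{n,i}|\,|\Delta^d\psi_n(t-i\ell_n)| .
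\]
The right side no longer involves the outcome of any test. It is a seminorm of a finite-dimensional Gaussian vector, and by \eqref{eq:mass} its $L^2$-norm is $\lesssim\sum_{n=j}^{J-1}g_n$. By \eqref{eq:block}, $\Delta^dX^{(j)}_t$ is jointly Gaussian with this vector and has standard deviation at least $(1-\eta)\sigma_j$. Applying (F5) at each of the $N$ times gives
\begin{equation}\label{eq:onelevel}
\|c_{j,k}-\hat c_{j,k}\|^2\lesssim\frac{a_j^2}{\sigma_j}\sum_{n=j}^{J-1}g_n=\sum_{n=j}^{J-1}\frac{\ell_j^{2d}g_j^2\,g_n}{\sigma_j}.
\end{equation}

\emph{Step 4: Summation.} Put $\Psi_j=\ell_j^{2d}g_j^3/\sigma_j=a_j^3/s_j$. If $g_n\leq2^{-(n-j)/2}g_j$, the term $(j,n)$ in \eqref{eq:onelevel} is at most $2^{-(n-j)/2}\Psi_j$. Otherwise $g_j^2\leq2^{n-j}g_n^2$, and since $\sigma_j\geq\sigma_n$ by (F2), the term is at most $2^{-(2d-1)(n-j)}\Psi_n$. Summing the two geometric series in \eqref{eq:levels} and using (F1),
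\[
\MSE(y)\lesssim\sum_{j<J}\Psi_j\leq\pi^3\sum_{j<J}s_j^2p_j^3 .
\]

\medskip
\textbf{Part 4: I-SSA.} For $J=0$ take $y=X$. Let $J\geq1$ and $\eta=\varepsilon/50$, and omit the index $J$ from $\ell,W,U,P,D,s,r$. We take a lowpass filter that nearly meets the HT constraint and repair it with a slow oscillation.

\emph{Step 1: The constraint as a quadratic form.} Put $h'=h_J/(1+\varepsilon/2)$, which exceeds $4/3$ because $h_J>2$. Put $\beta=2\sin(\pi/(2h'))$ and
\[
\mathcal Q(y)=\|\Delta^{d+1}y_t\|^2-\beta^2\|\Delta^dy_t\|^2 .
\]
A cointegrated filter has $b\neq0$, so $\|\Delta^dy_t\|>0$ by (G). By \eqref{eq:rice}, it satisfies $ht(y)\geq h'$ if $\mathcal Q(y)\leq0$.

Let $\theta=a_J/s$ and $x=\pi/(2h_J)\leq\pi/4$. Then $\theta=2\sin(\ell x)\leq2\ell\sin x$. Since $\cos(3\pi/8)>1/3$, we also have $\sin((1+\varepsilon/2)x)\geq(1+\varepsilon/6)\sin x$. Thus
\begin{equation}\label{eq:beta}
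\ell\beta\geq(1+\varepsilon/6)\,\theta .
\end{equation}

\emph{Step 2: A lowpass filter and its MSE.} Define
\[
d\mu=\frac{f\,d\omega}{2\pi|1-z|^{2d}},\qquad m=\min(1,\ell|\omega|),\qquad V=\int m^{2d+2}\,d\mu .
\]
Then $a_j^2=\int r_j^{2d+2}|U_j|^2d\mu$ and $s^2=\int r^{2d}|U|^2d\mu$. Given $\omega$, let $j\leq J$ be the largest index with $\ell_j|\omega|\leq\pi$. It satisfies $\ell_j|\omega|\geq m$, so (F4) gives $m^{2d+2}\lesssim r_j^{2d+2}|U_j|^2$. With (F2) and (F1),
\begin{equation}\label{eq:V}
V\lesssim\sum_{j\leq J}a_j^2\lesssim\sum_{j<J}a_j^2\lesssim\sum_{j<J}s_j^2p_j^2 .
\end{equation}
Let $A(z)=U(z)^NP(z^\ell)$ and $y^\circ=A(B)X$. The polynomial $1-A$ has degree $\lesssim\ell$, is bounded by $3$ on the unit circle, and vanishes to order at least $d+1$ at $z=1$. Bernstein's inequality bounds its $(d+1)$-th derivative in $\omega$ by a constant times $\ell^{d+1}$. Hence $|1-A|\lesssim m^{d+1}$ and $\MSE(y^\circ)=\int|1-A|^2d\mu\lesssim V$.

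\emph{Step 3: Its violation of the constraint.} We have $\ell^{d+1}\Delta^{d+1}y^\circ=P(W)(1-W)D$ and $\ell^d\Delta^dy^\circ=P(W)UD$. By \eqref{eq:beta},
\begin{equation}\label{eq:Q0}
\ell^{2d+2}\mathcal Q(y^\circ)\leq\theta^2\Big((1+\eta)^2s^2-(1+\varepsilon/6)^2(1-\eta)^2\|UD_t\|^2\Big).
\end{equation}
To bound $\|UD_t\|$ from below, we use $1-|U|^2\leq m^2$ and
\[
m^2r^{2d}\leq\eta\,r^{2d}+\eta\,\theta^{-2}r^{2d+2}+\eta^{-2d}\theta^{2d}m^{2d+2}.
\]
The first term suffices if $m^2\leq\eta$, the second if $r^2\geq\theta^2/\eta$, and the third in the remaining case. Integrating against $|U|^2d\mu$ gives
\[
s^2-\|UD_t\|^2\leq2\eta s^2+\eta^{-2d}\theta^{2d}V .
\]
For $\eta=\varepsilon/50$ we have $(1+\varepsilon/6)^2(1-\eta)^2(1-2\eta)\geq(1+\varepsilon/3)(1-4\eta)\geq(1+\eta)^2$. The terms in $s^2$ in \eqref{eq:Q0} therefore have a non-positive sum, and
\[
\mathcal Q(y^\circ)\leq C_1(\theta/\ell)^{2d+2}V\leq C_1\beta^{2d+2}V,\qquad C_1=C_1(d,\varepsilon).
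\]

\emph{Step 4: Repair.} On the band $\beta/4\leq|1-z|\leq\beta/2$ we have
\[
|1-z|^{2d}\big(|1-z|^2-\beta^2\big)\leq-\tfrac34\,16^{-d}\beta^{2d+2}.
\]
By (G) this band has positive $f\,d\omega$-measure. Approximate its indicator in $L^2(f\,d\omega)$ by a real cosine polynomial, multiply by a power of $z$, and normalize. This gives a real polynomial $G$ such that $v=G(B)\Delta^dX$ satisfies $\|v_t\|=1$ and $\mathcal Q(v)\leq-\frac12 16^{-d}\beta^{2d+2}$.

Let $\gamma^2=2\cdot16^dC_1V$. Both $y^\circ+\gamma v$ and $y^\circ-\gamma v$ are cointegrated filters, and the average of $\mathcal Q$ over the two is $\mathcal Q(y^\circ)+\gamma^2\mathcal Q(v)\leq0$. One of them therefore has HT at least $h'$. Its MSE is at most $2\,\MSE(y^\circ)+2\gamma^2\lesssim V$, and \eqref{eq:V} proves Assertion 4.

\medskip
\textbf{Part 5: Frontiers.} Let $J$ be the smallest index with $h_J\geq(1+\varepsilon/2)h$. The predictors of Assertions 3 and 4 are causal and have HT at least $h$. Moreover,
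\begin{equation}\label{eq:slack}
h_j<(1+\varepsilon/2)h\quad\Longrightarrow\quad1-\frac{h_j}{(1+\varepsilon)h}\geq\frac\varepsilon4 .
\end{equation}
Hence $\sum_{j<J}s_j^2p_j^k\leq(4/\varepsilon)^k\,\Phi_k((1+\varepsilon)h)$, which gives the upper bounds. The lower bounds are Assertions 1 and 2.
\end{proof}

\subsection*{Theorem \ref{thm:gain}}

\begin{proof}
\textbf{Part 1: Upper Bound.} Let $I$ be the set of $j$ with $h_j<(1+\varepsilon/2)h$. Theorem \ref{thm:main}, applied with $\varepsilon/2$, gives $\Fssa(h)\leq C\sum_{j\in I}s_j^2p_j^2$. On the other hand, \eqref{eq:slack} and the universal lower bound give $\sum_{j\in I}s_j^2p_j^3\leq C\,\Fall((1+\varepsilon)h)$. It remains to bound $1/p_j$ for $j\in I$. First, $1/p_j=h_j/\ell_j\leq2h$.

Second, suppose $\kappa=\kappa(f)<\infty$, and rescale so that $1\leq f\leq\kappa$. By (F4), $g_j^2\geq c(d)/\ell_j$. The values of $|U_j|^2$ at the $\ell_j$ frequencies $\omega+2\pi k/\ell_j$ sum to one, and $r_j$ is the same at all of them. For $u>0$, therefore,
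\[
\frac1{2\pi}\int_{r_j<u}|U_j|^2\,d\omega=\frac1{2\pi\ell_j}\int_{|1-z|<u}d\omega\leq\frac u{2\ell_j}.
\]
Splitting the integral for $\sigma_j^2$ at $r_j=u=\kappa^{-1/3}$ gives
\[
\sigma_j^2\leq u^{-2}g_j^2+\frac{\kappa u}{2\ell_j}\leq C(d)\,\kappa^{2/3}g_j^2 .
\]
By (F1), $1/p_j\leq\pi\sigma_j/g_j\leq C(d)\kappa^{1/3}$.

\medskip
\textbf{Part 2: Sharpness.}

\emph{Step 1: A spectral peak at frequency zero.} Fix a smooth even function $0\leq\chi\leq1$ that equals one on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. For $\Gamma\geq1$ and $\Lambda\geq2$, to be chosen, let
\[
f(\omega)=1+\Lambda\Gamma^3\chi(\Lambda h\omega),\qquad|\omega|\leq\pi,
\]
so that $\kappa(f)\leq2\Lambda\Gamma^3$. Put $u_j=\ell_j\Gamma/h$. If $u_j\leq\Lambda$, then $\ell_j|\omega|\leq1$ on the support of the peak, and (F4) gives
\[
\sigma_j^2\asymp\frac{1+u_j\Gamma^2}{\ell_j},\qquad g_j^2\asymp\frac{1+u_j^3\Lambda^{-2}}{\ell_j}.
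\]
The constants here depend only on $d$. By (F1), for the same $j$,
\begin{equation}\label{eq:peak}
p_j^2\asymp\frac{1+u_j^3\Lambda^{-2}}{1+u_j\Gamma^2},\qquad
\Big(\frac h{h_j}\Big)^2=\frac{p_j^2\Gamma^2}{u_j^2}\asymp\frac{1+u_j^3\Lambda^{-2}}{u_j^2\Gamma^{-2}+u_j^3}.
\end{equation}

\emph{Step 2: Choice of parameters.} For $u_j\leq1$ the last fraction is at least $1/(2u_j^2)$. So there is $u_*=u_*(d)\in(0,1]$ such that $h_j\leq h/2$ whenever $u_j\leq u_*$. For $\Lambda/2<u_j\leq\Lambda$ the fraction is at most $5\Lambda^{-2}$. We fix $\Lambda=\Lambda(d,K)$ so large that $h_j\geq2Kh$ in this range. Finally, set
\[
\Gamma=\min\Big(u_*h,\ \big(\kappa/(2\Lambda)\big)^{1/3}\Big),
\]
which equals $\min(h,\kappa^{1/3})$ up to factors depending on $d$ and $K$. From now on, implied constants may depend on $d$ and $K$.

\emph{Step 3: The case $\Gamma\geq1$.} Here $\kappa(f)\leq\kappa$ and $u_0\leq u_*$. Some $j$ has $u_*/2<u_j\leq u_*$, and this term alone gives
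\[
\Phi_2(h)\geq\tfrac14s_j^2p_j^2\gtrsim\ell_j^{2d}g_j^2\gtrsim(h/\Gamma)^{2d-1}.
\]
Some other $j$ has $\Lambda/2<u_j\leq\Lambda$. Since $h_j$ is non-decreasing, only indices with $u_j\leq\Lambda$ contribute to $\Phi_3(2Kh)$. For these, $s_j^2p_j^2\lesssim\ell_j^{2d-1}$ and, by \eqref{eq:peak}, $p_j\lesssim\Gamma^{-1}u_j^{-1/2}$. As $2d-3/2>0$,
\[
\Phi_3(2Kh)\lesssim\frac1\Gamma\Big(\frac h\Gamma\Big)^{2d-1}\sum_{u_j\leq\Lambda}u_j^{2d-3/2}\lesssim\frac1\Gamma\Big(\frac h\Gamma\Big)^{2d-1}.
\]
Theorem \ref{thm:main} with $\varepsilon=1$ now gives $\Flin(h)\gtrsim\Gamma\,\Fcau(Kh)$. Moreover $\Fcau(Kh)\gtrsim\Phi_3(Kh)>0$, because $h_0\leq h/2$.

\emph{Step 4: The case $\Gamma<1$.} Then $\min(h,\kappa^{1/3})\lesssim1$, and we take $f\equiv1$ instead. Corollary \ref{cor:ex} with $\phi=0$, whose proof does not use the present theorem, shows that $\Flin(h)$ and $\Fcau(Kh)$ are both of order $h^{2d-1}$ for $h\geq4$.
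\end{proof}

\subsection*{Corollary \ref{cor:ex}}

\begin{proof}
All constants depend only on $d$.

\emph{Step 1: Autoregressive aggregates.} We have $1/f=(1-\phi)^2+\phi|1-z|^2\asymp\tau^{-2}+\omega^2$. We apply (F4).

Let $\ell_j\leq\tau$. Then $\sigma_j^2\asymp\tau$: the upper bound is $\int f\,d\omega\lesssim\tau$, and the lower bound comes from $|\omega|\leq1/\tau$. Also $g_j^2\asymp\ell_j$: the upper bound is $\int r_j^2\omega^{-2}d\omega\lesssim\ell_j$, and the lower bound comes from the band $\pi/2\leq\ell_j|\omega|\leq\pi$, where $f\asymp\ell_j^2$.

Let $\ell_j\geq\tau$. Then $f\lesssim\tau^2$ everywhere and $f\asymp\tau^2$ on that band, so $\sigma_j^2\asymp g_j^2\asymp\tau^2/\ell_j$. In both cases (F1) gives
\[
p_j\asymp\min\big(1,\sqrt{\ell_j/\tau}\big),\qquad s_j^2p_j^2\asymp\ell_j^{2d-1}\min(\ell_j,\tau)^2,\qquad h_j\asymp H(\ell_j),
\]
where $H(\ell)=\max(\sqrt{\ell\tau},\ell)$.

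\emph{Step 2: Long memory aggregates.} The range $\ell_j|\omega|\leq\pi$ contributes amounts of order $\ell_j^{2\alpha-1}/\nu^2$ to $\sigma_j^2$ and $\ell_j^{2\alpha-1}$ to $g_j^2$. Elsewhere $f\lesssim\ell_j^{2\alpha}$, so the remaining contribution to either is $\lesssim\ell_j^{2\alpha-1}$. Hence
\[
p_j\asymp\nu,\qquad s_j^2p_j^2\asymp\ell_j^{2d+2\alpha-1},\qquad h_j\asymp H(\ell_j),
\]
where now $H(\ell)=\ell/\nu$.

\emph{Step 3: Evaluation of the sums.} In both models $\sqrt2\leq H(2\ell)/H(\ell)\leq2$. For $k=2,3$, the expression found for $s_j^2p_j^k$ grows by a factor between $2$ and $C(d)$ when $\ell_j$ doubles. Let $\ell^*=H^{-1}(h)$.

Every index that contributes to $\Phi_k(2h)$ has $\ell_j\lesssim\ell^*$. So $\Phi_k(2h)$ is at most a constant times this expression evaluated at $\ell^*$. Conversely, since $h\geq2h_0$, there is a largest $j$ with $h_j\leq h/2$. As $h_{j+1}>h/2$, it satisfies $\ell_j\asymp\ell^*$, and it contributes at least $2^{-k}s_j^2p_j^k$ to $\Phi_k(h)$. Thus $\Phi_k(h)$ and $\Phi_k(2h)$ are both of the order of the expression at $\ell^*$.

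We have $\ell^*=h\min(1,h/\tau)$ in the first model and $\ell^*=\nu h$ in the second. Theorem \ref{thm:main} with $\varepsilon=1$ completes the proof.
\end{proof}

\end{document}
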